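```latex
\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{float,mathtools,amsmath,amsthm,amssymb,fullpage,algorithmic,hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hit}{\operatorname{hit}}
\newcommand{\wtO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\title{Differentially Private Estimation at Additive, Dimension-free Cost\\
in Regular Non-Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

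\begin{abstract}
We consider statistical models that have light-tailed features with a bounded
mean, and in which the information in one sample is controlled by polynomials
in that mean. In any such model, every bounded $m$-dimensional quantity that can
be estimated in Euclidean norm from $k$ samples can be estimated with
$(\eps,\delta)$-differential privacy from $\wtO(k+\sqrt{mk}/\eps)$ samples, with
a constant-factor loss in accuracy. The bound depends neither on the dimension
of the data nor on the number of parameters of the model. It holds for
exponential families in a ball of constant radius around an isotropic measure
with bounded Poincar\'e constant. Up to a factor $k^{o(1)}$, it holds for all
Gaussian location mixtures with bounded means. The algorithm is not
computationally efficient in general.
\end{abstract}

\section{Introduction}

A basic question in private statistics is how many additional samples
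differential privacy costs. The answer is usually found one problem at a time.
For principal component analysis (PCA) of $d$-dimensional Gaussian data, Ene and
Nguyen \cite{EN26} and Gu et al.\ \cite{GKTY26} recently gave efficient gap-free
algorithms that use $\wtO(d/\alpha^2+d/(\eps\alpha))$ samples. If $k=d/\alpha^2$
denotes the non-private sample complexity and $m=d$ the dimension of the output,
this bound reads
\begin{equation}
n=\wtO\left(k+\frac{\sqrt{mk}}{\eps}\right).\label{eq:law}
\end{equation}
Ene and Nguyen obtain it by decoupling. Each sample is nearly independent of the
direction onto which it is projected, so its influence is governed by a
one-dimensional tail bound.

Neither the formula \eqref{eq:law} nor this explanation refers to eigenvectors
or to Gaussians. In this work, we ask whether \eqref{eq:law} is a general law.
Some assumption is necessary: distinguishing a coin with bias $1/k$ from a coin
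with bias $0$ takes $O(k)$ samples without privacy and $\Omega(k/\eps)$ with
it. The standard general method, subsample-and-aggregate \cite{NRS07}, uses
$\wtO(k\sqrt m/\eps)$ samples. We give two conditions on a model under which
\eqref{eq:law} holds for \emph{every} bounded Euclidean estimation problem in
that model. Both conditions concern a single sample, and nothing is assumed
about the non-private estimator except its accuracy.

Formally, a model is a set $\cP$ of distributions on a space $\mathcal X$. Two
datasets in $\mathcal X^n$ are neighbors if they differ in one entry. We require
privacy for all datasets, and accuracy when $y_1,\dots,y_n$ are i.i.d.\ from some
$P\in\cP$. We write $|\cdot|$ for the Euclidean norm of a vector or a tensor. Let
$q\ge2$ and $K,L\ge1$. We say that $\cP$ is \emph{$(q,K,L)$-regular at sample
size $k$} if there is a feature map $\phi:\mathcal X\to\R^D$, with $D$ arbitrary,
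such that $\phi$ and its mean $\theta=\theta(P):=\E_P[\phi(y)]$ satisfy the
following.
\begin{enumerate}
\item[(R1)] For every $P\in\cP$ we have $|\theta|\le1$ and
\begin{equation}
\left(\E_P|\langle\phi(y)-\theta,v\rangle|^q\right)^{1/q}\le K|v|
\qquad\text{for all }v\in\R^D.\label{eq:tails}
\end{equation}
\item[(R2)] There are $a_1,a_2,\ldots\ge0$ with $\sum_jj^2a_j\le L$ and the
following property. If $P$ is drawn from a finitely supported prior on $\cP$,
$y\sim P$, and $u=u(P)$ is a real function with $\E[u]=0$, then
\begin{equation}
\E\left[\E[u\mid y]^2\right]\le
\sum_{j\ge1}a_j\left|\E[u\,\theta^{\otimes j}]\right|^2+\frac{\E[u^2]}{16k}.
\label{eq:info}
\end{equation}
\end{enumerate}
Condition (R2) says that one sample can only be informative about quantities
that correlate with polynomials in $\theta$. For example, it holds if the
densities are bounded below and their pairwise correlation has the form
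$\int pp'\,d\nu=F(\langle\theta,\theta'\rangle)$, where $F$ is a power series
with nonnegative coefficients and $F''(1)<\infty$. Every subset of a regular
model is regular, so constraints such as sparsity may be added freely.

Throughout, $0<\eps,\beta<1$ and $0\le\delta<1/10$. We let
$m_\delta:=\min\{m,2\sqrt{m\log(1/\delta)}\}$, so that $m_0=m$.

\begin{thm}\label{thm:main}
Let $0<\alpha<1$, let $k\ge\log(1/\alpha)$ be an integer, and let $\cP$ be
$(q,K,L)$-regular at sample size $k$. Let $\psi:\cP\to\R^m$ satisfy $|\psi|\le1$.
Suppose that some estimator with $k$ samples has
$\E|\widehat\psi-\psi(P)|^2\le\alpha^2$ for every $P\in\cP$. Then there is an
algorithm that is $(\eps,\delta)$-differentially private on all inputs and, for
every $P\in\cP$, outputs $z$ with $|z-\psi(P)|\le5\alpha$ with probability at
least $1-\beta$. With $\kappa=qK^2Lk$, its number of samples is
\[
n=O\left(\log\frac{2m}{\beta}\cdot\left(\kappa+\kappa^{\frac{q}{2q-2}}\,
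\frac{m_\delta\log(2m/\alpha)}{\eps}\right)\right).
\]
\end{thm}

If $q=2+\log k$, the constants $K$ and $L$ are polylogarithmic, and $\delta>0$,
this is the bound \eqref{eq:law}. In our results, $\wtO$ hides powers of the
logarithms of $k,m,1/\alpha,1/\beta,1/\delta$, and no dependence on the dimension.

\begin{cor}\label{cor:models}
Let $\psi$ and $k$ be as in Theorem \ref{thm:main} and let $\delta>0$. Then
$\wtO(k+\sqrt{mk}/\eps)$ samples suffice in every submodel of the following:
\begin{enumerate}
\item the exponential family $p_w(y)\propto e^{\langle w,y\rangle}$ with
$|w|\le c/C_P$, over an isotropic measure on $\R^d$ with Poincar\'e constant
$C_P$, and more generally the analytic families of Proposition
\ref{prop:analytic};
\item the spiked model $N(0,I+\lambda ww^\top)$ and the mixture
$\frac12N(\lambda w,I)+\frac12N(-\lambda w,I)$, where $|w|=1$ and
$\lambda\in(0,1)$ is known.
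\end{enumerate}
For every fixed $\gamma>0$, the same bound multiplied by $k^\gamma$ holds in
every submodel of:
\begin{enumerate}
\setcounter{enumi}{2}
\item logistic regression with standard Gaussian covariates and a coefficient
vector of known norm $R>0$;
\item the set of all mixtures of the distributions $N(w,I)$ with $|w|\le R$.
\end{enumerate}
Here $c$ is an absolute constant. The hidden constants depend on the fixed
parameters $C_P,\lambda,R,\gamma$ (or on $A$ in Proposition
\ref{prop:analytic}), but not on $d$.
\end{cor}

A hypothesis test is the case $m=1$. Thus, in a regular model with light tails,
any two composite hypotheses that can be distinguished with $k$ samples can be
distinguished under pure privacy with $\wtO(k+\sqrt k/\eps)$ samples. Corollary
\ref{cor:entropy} replaces $m$ by the metric entropy of the range of $\psi$. The
bound \eqref{eq:law} cannot be improved in general beyond logarithmic factors.
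For small $\alpha$ and $\delta$, it is already necessary for estimating the mean
of $N(w,I_m)$, where $k=m/\alpha^2$ \cite{KLSU19}.

Theorem \ref{thm:main} is derived from the next result, which assumes no model.
It says that a bounded estimator designed for a Gaussian observation can be
matched, privately, on data from any distribution that satisfies (R1).

\begin{thm}\label{thm:gauss}
Let $f_1,\dots,f_m:\R^D\to[-1,1]$ be measurable, $k\ge1$, $0<\zeta\le1$, and
$\kappa=qK^2k$. There is an $(\eps,\delta)$-differentially private algorithm with
\[
n=O\left(\log\frac{2m}{\beta}\cdot\left(\kappa+\kappa^{\frac{q}{2q-2}}\,
\frac{m_\delta\log(2/\zeta)}{\eps}\right)\right)
\]
samples and the following guarantee. For every $P$ satisfying (R1), with
probability at least $1-\beta$, its outputs satisfy
\[
|z_c-\E f_c(X)|\le\sqrt{\Var f_c(X)}+\zeta\quad\text{for all }c\in[m],
\qquad\text{where }X\sim N(\theta(P),I/k).
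\]
\end{thm}

The exponent $q/(2q-2)$ interpolates between subsample-and-aggregate at $q=2$ and
\eqref{eq:law} as $q\to\infty$. In Theorem \ref{thm:gauss} it is optimal for each
fixed $q$, because of the lower bound for one-dimensional mean estimation under
a $q$-th moment assumption \cite{KSU20}.

These results concern sample complexity. The algorithms take exponential time in
general, and Theorem \ref{thm:main} uses the minimax theorem. Section
\ref{sec:efficient} gives a polynomial-time algorithm for polynomials of
constant degree in $\theta$, assuming light tails and a public variance bound.
Because we require $|\theta|\le1$ and a Euclidean loss, Theorem \ref{thm:main}
does not contain the gap-free guarantee of \cite{EN26} for an arbitrary
covariance matrix.

\textbf{Related work.} Smith \cite{Smith11} shows that privacy is asymptotically
free for asymptotically normal statistics, in a regime where the sample size is
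much larger than the dimension. Liu et al.\ \cite{LKO22}, Asi et al.\
\cite{AUZ23} and Hopkins et al.\ \cite{HKMN23} obtain optimal private algorithms
for many problems, starting from a robust estimator or a resilience property
that must be supplied for each problem. Linder et al.\ \cite{LRSS25} and Steinke
and Steinke \cite{SS25} privatize an arbitrary real statistic, and Brown et al.\
\cite{BLMS26} give faster algorithms for monotone statistics. The overhead of
these black-box methods can be additive if the statistic is accurate on all
large subsets of the sample at once. An accurate estimator need not have this
property, and enforcing it by repetition costs a factor $1/\eps$. Our main step
is to construct a statistic that has it. The last step of our algorithm is the
shifted inverse mechanism of Fang et al.\ \cite{FDY22}, in the form used in
\cite{LRSS25,SS25}. Narayanan \cite{Nar22} proves bounds of the form
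$k+\sqrt k/\eps$, and sharper ones, for Gaussian mean testing and related
problems. Chaudhuri et al.\ \cite{CLPS24} privatize U-statistics by controlling
the influence of single samples. We control the joint influence of sets of every
size.

Several other ingredients are adapted from earlier work. Estimating a functional
through an unbiased estimator of an approximating polynomial is classical
\cite{LNS99,WY16}. Our comparison with a Gaussian observation follows the
tensorization argument for the ``less noisy'' order on channels
\cite{PW17,MP18}. It replaces asymptotic equivalence with white noise
\cite{Nus96}, which is not dimension-free.

\section{Preliminaries}

We write $\|Z\|_q=(\E|Z|^q)^{1/q}$ and $(N)_j=N(N-1)\cdots(N-j+1)$. For
$1\le j\le N$ we have $(N)_j\ge(N!)^{j/N}\ge(N/e)^j$. For vectors $\xi_i$ and a set
$S$ of indices, $\xi^{\otimes S}$ is the tensor product of the $\xi_i$ with
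$i\in S$, in increasing order. For a smooth function $G:\R^D\to\R$, define
\[
\sigma_k(G,\theta)^2:=\sum_{j\ge1}\frac{|\nabla^jG(\theta)|^2}{j!\,k^j}.
\]
The first lemma identifies this quantity as a Gaussian variance.

\begin{lem}\label{lem:parseval}
Let $f$ be bounded and measurable, let $g\sim N(0,I_D)$, and let
$G(\theta)=\E f(\theta+g/\sqrt k)$. Then $G$ is entire and
$\sigma_k(G,\theta)^2=\Var f(\theta+g/\sqrt k)$ for every $\theta$.
\end{lem}

\begin{proof}
We have
$G(\theta+v)=\E[f(\theta+g/\sqrt k)\,e^{\sqrt k\langle v,g\rangle-k\langle v,v\rangle/2}]$,
which is entire in $v$. Expanding the exponential in the Hermite tensors
$\mathrm{He}_j$ gives $\nabla^jG(\theta)=k^{j/2}\E[f(\theta+g/\sqrt k)\mathrm{He}_j(g)]$.
The claim is now Parseval's identity for the Hermite expansion \cite{Jan97}.
\end{proof}

The next lemma is a vector form of the usual moment bound for multilinear
polynomials \cite{MOO10}. It uses only one-dimensional marginals, so the vectors
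may be arbitrarily long.

\begin{lem}\label{lem:multilinear}
Let $\xi_1,\dots,\xi_n\in\R^D$ be independent and centered, with
$\|\langle\xi_i,v\rangle\|_q\le K|v|$ for all $v$. For any fixed tensors $B_S$,
\[
\Big\|\sum_{S\subseteq[n]}\langle B_S,\xi^{\otimes S}\rangle\Big\|_q^2
\le\sum_{S\subseteq[n]}(qK^2)^{|S|}|B_S|^2.
\]
\end{lem}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Write the sum as
$F+\langle\xi_n,W\rangle$, where $F$ and the coordinates $W_a$ are sums of the same
form in $\xi_1,\dots,\xi_{n-1}$. By \cite[Proposition 2.1]{Rio09}, we have
$\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ whenever $q\ge2$ and $\E[Y\mid X]=0$.
Conditioning on $W$ and using the triangle inequality in $L^{q/2}$, we get
\[
\|F+\langle\xi_n,W\rangle\|_q^2\le\|F\|_q^2+qK^2\big\||W|\big\|_q^2
\le\|F\|_q^2+qK^2\sum_a\|W_a\|_q^2.
\]
The induction hypothesis for $F$ and for each $W_a$ completes the proof.
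\end{proof}

We also use two standard facts about privacy. If a score $s(z)$ changes by at
most $1$ between neighboring datasets, then sampling $z$ with probability
proportional to $e^{-\eps_0s(z)/2}$ is $\eps_0$-DP \cite{MT07}. The composition of
$m$ algorithms that are $\eps_0$-DP is $m\eps_0$-DP, and it is also
$(m\eps_0^2/2+\eps_0\sqrt{2m\log(1/\delta)},\delta)$-DP \cite{BS16}.

\section{The private polynomial estimator}

We first estimate $\Pi(\theta)$, where $\Pi:\R^D\to\R$ is a polynomial of degree
at most $J$. The degree may be proportional to the number of samples. Let
$\phi_i=\phi(y_i)$. For $I\subseteq[n]$ with $|I|\ge J$, define
\[
U_I:=\sum_{S\subseteq I}\frac{\langle\nabla^{|S|}\Pi(0),\phi^{\otimes S}\rangle}{(|I|)_{|S|}}.
\]
This is the symmetric unbiased estimator of $\Pi(\theta)$ that uses the samples
in $I$ and is affine in each $\phi_i$.

\begin{algorithm}[H]
\caption{Private polynomial estimator}\label{alg:poly}
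\begin{algorithmic}[1]
\STATE \textbf{Input}: Datapoints $y_1,\dots,y_n$, polynomial $\Pi$, range $B$,
resolution $\zeta\le B$, privacy parameter $\eps_0$
\STATE Let $\cZ=\zeta\mathbb Z\cap[-B-2\zeta,B+2\zeta]$ and
$t=\lceil\frac4{\eps_0}\log(25|\cZ|)\rceil$
\STATE For every $I\subseteq[n]$ with $|I|=n-t$, let $\bar U_I$ be $U_I$ clipped
to $[-B,B]$
\STATE Let $\hit(z)$ be the least size of a set that intersects every such $I$
with $\bar U_I>z$
\STATE Let $s(z)=\max\{\hit(z+\zeta)-t/2,\ t/2-\hit(z)\}$
\STATE \textbf{Return} $z\in\cZ$ with probability proportional to
$e^{-\eps_0s(z)/2}$
\end{algorithmic}
\end{algorithm}

To estimate $m$ polynomials, we split the data into $O(\log(2m/\beta))$ disjoint
groups of equal size. On each group we run Algorithm \ref{alg:poly} once for each
polynomial, with $\eps_0=\eps/m_\delta$. We return the median over the groups
for each polynomial.

\begin{thm}\label{thm:poly}
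Let $\Pi_1,\dots,\Pi_m$ have degree at most $J$, let $k\ge1$, and let
$\kappa=qK^2k$. The procedure above is $(\eps,\delta)$-differentially private.
Suppose that $P$ satisfies \eqref{eq:tails}, with any mean $\theta$ such that
$|\Pi_c(\theta)|\le B$ for all $c$, and that
\[
n\ge C\log\frac{2m}\beta\cdot\left(J+\kappa+\kappa^{\frac q{2q-2}}\,
\frac{m_\delta\log(2B/\zeta)}{\eps}\right)
\]
for a sufficiently large absolute constant $C$. Then, with probability at least
$1-\beta$, the outputs satisfy
$|z_c-\Pi_c(\theta)|\le\sigma_k(\Pi_c,\theta)+\zeta$ for all $c$.
\end{thm}

\textbf{Analysis outline.} Section \ref{sec:privacy} proves privacy. Section
\ref{sec:decoupling} shows that the joint influence of $r$ samples on $U_I$
decays like $(\sqrt k/n)^r$. By inclusion--exclusion, all the estimates $U_I$ are
then accurate at once, and Theorem \ref{thm:poly} follows. Section
\ref{sec:gaussian} extends this from polynomials to arbitrary bounded statistics
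of a Gaussian observation. It also shows that, in a regular model, such an
observation is as useful as the samples themselves. Section \ref{sec:main}
combines these steps. Section \ref{sec:models} verifies regularity for the
examples, and Section \ref{sec:efficient} gives the efficient variant.

\section{Privacy}\label{sec:privacy}

\begin{prop}\label{prop:privacy}
Algorithm \ref{alg:poly} is $\eps_0$-DP, and the procedure in Theorem
\ref{thm:poly} is $(\eps,\delta)$-DP.
\end{prop}

\begin{proof}
Suppose that two datasets differ at index $i$. They have the same value
$\bar U_I$ whenever $i\notin I$. Thus, adding $i$ to a set that attains $\hit(z)$
for one dataset gives a valid set for the other. It follows that $\hit(z)$ and
$s(z)$ change by at most $1$, which proves the first claim. Each datapoint
belongs to one group and is used in $m$ runs. The second claim follows by
composition with $\eps_0=\eps/m_\delta$.
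\end{proof}

\section{Decoupling and the all-subsets event}\label{sec:decoupling}

In this section, $n$ is the size of one group and $P$ satisfies
\eqref{eq:tails}. We write
\[
\xi_i=\phi_i-\theta,\qquad
H_S=\langle\nabla^{|S|}\Pi(\theta),\xi^{\otimes S}\rangle,\qquad
\sigma=\sigma_k(\Pi,\theta),\qquad\kappa=qK^2k,\qquad\rho=\frac{60\kappa}n.
\]
Although the algorithm does not know $\theta$, its estimates can be expanded
around $\theta$.

\begin{lem}\label{lem:recenter}
If $N=|I|\ge J$, then $U_I-\Pi(\theta)=\sum_{\emptyset\ne S\subseteq I}H_S/(N)_{|S|}$.
\end{lem}

\begin{proof}
Substitute $\phi_i=\theta+\xi_i$ in the definition of $U_I$. For $|S|=j$, the
tensor that is paired with $\xi^{\otimes S}$ is
\[
\sum_{l=0}^{N-j}\binom{N-j}l\frac{\nabla^{j+l}\Pi(0)[\theta^{\otimes l}]}{(N)_{j+l}}
=\frac1{(N)_j}\sum_{l=0}^{N-j}\frac{\nabla^{j+l}\Pi(0)[\theta^{\otimes l}]}{l!}
=\frac{\nabla^j\Pi(\theta)}{(N)_j}.
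\]
The last step is Taylor's formula, which is exact because $J\le N$.
\end{proof}

Next we bound the sum of the terms that involve every sample in a set $R$. In
\cite{EN26}, privacy implies that a sample is nearly independent of the vector
that it multiplies. Here the independence is exact, because no sample is ever
multiplied by itself, and it holds for many samples jointly.

\begin{lem}\label{lem:decouple}
Suppose that $\rho\le1$. Let $R\subseteq[n]$ have size $r\ge0$, and let $c_S$ be
fixed numbers with $|c_S|\le(2e/n)^{|S|}$. Then
\[
\Big\|\sum_{S\supseteq R,\ S\ne\emptyset}c_SH_S\Big\|_q^2
\le\frac{r!}{n^r}\,\rho^{\max\{r,1\}}\sigma^2.
\]
\end{lem}

\begin{proof}
Write $|\nabla^j\Pi(\theta)|^2=j!\,k^jv_j$, so that $\sum_{j\ge1}v_j=\sigma^2$. At
most $n^{j-r}/(j-r)!$ sets of size $j$ contain $R$. By Lemma
\ref{lem:multilinear}, the left-hand side is at most
\[
\sum_{j\ge\max\{r,1\}}\frac{n^{j-r}}{(j-r)!}\left(\frac{2e}n\right)^{2j}\kappa^jj!\,v_j
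=\frac{r!}{n^r}\sum_{j\ge\max\{r,1\}}\binom jr\left(\frac{4e^2\kappa}n\right)^jv_j.
\]
The lemma follows from $\binom jr\le2^j$ and $8e^2\le60$.
\end{proof}

We now show that all $\binom nt$ estimates are accurate simultaneously. The bound
has the same form as the resilience bound for a one-dimensional sample mean
\cite{SCV18}, although the dimension is arbitrary and the degree can be as large
as $n/2$.

\begin{prop}\label{prop:all}
Let $x=\sqrt{60\kappa}\,(t/n)^{1-1/q}$. If $n\ge2\max\{J,t\}$, $\rho\le1$ and
$x\le1/2$, then
\[
\Big\|\max_{|I|=n-t}|U_I-\Pi(\theta)|\Big\|_q\le(\s\qrt\rho+2x)\,\sigma.
\]
\end{prop}

\begin{proof}
Let $c_S=1/(n-t)_{|S|}$ if $|S|\le J$, and $c_S=0$ otherwise. Since $n-t\ge n/2$,
we have $c_S\le(2e/n)^{|S|}$. Let $D_R=\sum_{S\supseteq R,\,S\ne\emptyset}c_SH_S$.
For any sets $S$ and $T$,
\[
\mathbf 1[S\cap T=\emptyset]=\sum_{R\subseteq S\cap T}(-1)^{|R|}.
\]
Therefore, if $T=[n]\setminus I$ has size $t$, Lemma \ref{lem:recenter} gives
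$U_I-\Pi(\theta)=\sum_{R\subseteq T}(-1)^{|R|}D_R$. Applying H\"older's inequality
to the sets of each size, we obtain
\[
|U_I-\Pi(\theta)|\le|D_\emptyset|+\sum_{r=1}^t\binom tr^{1-1/q}
\Big(\sum_{R\subseteq[n],\,|R|=r}|D_R|^q\Big)^{1/q}.
\]
The right-hand side does not depend on $I$. By Lemma \ref{lem:decouple}, its
$L^q$ norm is at most
\[
\sqrt\rho\,\sigma+\sum_{r=1}^t\binom tr^{1-1/q}\binom nr^{1/q}\sqrt{r!}
\left(\frac{\sqrt{60\kappa}}n\right)^r\sigma
\le\sqrt\rho\,\sigma+\sum_{r\ge1}\frac{x^r}{\sqrt{r!}}\,\sigma.
\]
The last sum is at most $2x\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Privacy is Proposition \ref{prop:privacy}. Consider one polynomial and one
group. We have $t=O(m_\delta\log(2B/\zeta)/\eps)$. For large $C$, the size of the
group is therefore at least $2\max\{J,t\}$, and both $\sqrt\rho$ and $x$ are at
most $1/15$. By Proposition \ref{prop:all} and Markov's inequality, with
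probability at least $24/25$,
\begin{equation}
|\bar U_I-\Pi(\theta)|\le\sigma\qquad\text{for all }I\text{ with }|I|=n-t.
\label{eq:good}
\end{equation}
Here we used that clipping can only move $U_I$ closer to $\Pi(\theta)\in[-B,B]$.

On every dataset, $\hit(z)=t+1$ for $z<-B$ and $\hit(z)=0$ for $z\ge B$. Hence
there is a largest $z^*\in\cZ$ with $\hit(z^*)\ge t/2$, and it satisfies
$s(z^*)\le0$. On the event \eqref{eq:good}, we also have $\hit(z)=t+1$ for
$z<\Pi(\theta)-\sigma$ and $\hit(z)=0$ for $z\ge\Pi(\theta)+\sigma$. Thus every $z$
with $|z-\Pi(\theta)|>\sigma+\zeta$ has $s(z)\ge t/2$. The probability of returning
such a point is at most $|\cZ|e^{-\eps_0t/4}\le1/25$.

The groups succeed independently, each with probability at least $0.9$. By a
Chernoff bound, each median fails with probability at most $\beta/m$. A union
bound over the polynomials completes the proof.
\end{proof}

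\section{Gaussian observations}\label{sec:gaussian}

We first pass from polynomials to arbitrary bounded statistics of a Gaussian
observation. The expectation of such a statistic is approximated, together with
all its derivatives, by a polynomial of degree $O(k+\log(1/\zeta))$ in every
dimension.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Fix $f=f_c$ and let $G(\theta)=\E f(\theta+g/\sqrt k)$. Write $G=\sum_{l\ge0}G_l$,
where $G_l(\theta)=\langle\nabla^lG(0),\theta^{\otimes l}\rangle/l!$. Set
\[
J=\lceil6k+3\log(10/\zeta)\rceil,\qquad\Pi=\sum_{l\le J}G_l.
\]
Fix $\theta$ with $|\theta|\le1$, and consider the norm
$\|F\|_*^2=F(\theta)^2+\sigma_{4k}(F,\theta)^2$. Lemma \ref{lem:parseval} gives
$|\nabla^lG(0)|^2\le l!\,k^l$ for $l\ge1$. Since
$|\nabla^jG_l(\theta)|\le|\nabla^lG(0)|/(l-j)!$, we have
\[
\|G_l\|_*^2\le\sum_{j=0}^l\frac{l!\,k^l}{(l-j)!^2\,j!\,(4k)^j}
=4^{-l}\sum_{j=0}^l\binom lj\frac{(4k)^{l-j}}{(l-j)!}\le2^{-l}e^{4k}.
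\]
The series of the entire function $G$ can be differentiated term by term, so
\[
\|G-\Pi\|_*\le e^{2k}\sum_{l>J}2^{-l/2}\le\tfrac52e^{2k-J/3}\le\zeta/4.
\]
Using Lemma \ref{lem:parseval} again, we conclude that
\[
|\Pi(\theta)-\E f(X)|\le\zeta/4,\qquad
\sigma_{4k}(\Pi,\theta)\le\sqrt{\Var f(X)}+\zeta/4.
\]
The polynomial $\Pi$ does not depend on $\theta$. The theorem follows by applying
Theorem \ref{thm:poly} to the $m$ resulting polynomials, with $4k$ in place of
$k$, range $B=2$, and resolution $\zeta/2$.
\end{proof}

Next we show that a good estimator for the Gaussian observation exists. The
intuition is as follows. By (R2), what one more sample teaches us is bounded by
correlations with the tensors $\theta^{\otimes j}$. A product of $j$ noisy copies
of $\theta$ detects such a correlation. Hence the samples can be traded, one at a
time, for Gaussian observations.

\begin{prop}\label{prop:compare}
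Under the assumptions of Theorem \ref{thm:main}, let $k'=32eLk$. There is a
measurable $f:\R^D\to\R^m$ with $|f|\le1$ such that, for every $P\in\cP$,
\[
\E|f(X)-\psi(P)|^2\le11\alpha^2,\qquad\text{where }X\sim N(\theta(P),I/k').
\]
\end{prop}

\begin{proof}
First let $P$ be drawn from a finitely supported prior. Let $y_1,y_2,\dots$ be
i.i.d.\ from $P$, and let $X_s=s\theta+W_s$, where $W$ is an independent standard
Brownian motion in $\R^D$. Define the Bayes risk
\[
M(i,s)=\E\left|\psi-\E[\psi\mid y_1,\dots,y_i,(X_r)_{r\le s}]\right|^2.
\]
It lies in $[0,1]$, it is nonincreasing in both arguments, and $M(k,0)\le\alpha^2$.

Condition on $y_1,\dots,y_i$ and $(X_r)_{r\le s}$. The posterior is again a
finitely supported prior. Let $u$ be a coordinate of $\psi$ minus its posterior
mean. A further observation $Y$ reduces the risk in this coordinate by
$\E[\E[u\mid Y]^2]$. For $Y=y_{i+1}$, this is the left-hand side of
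\eqref{eq:info}.

Now suppose instead that $Y$ is the path of $X$ on $[s,s+j^2]$. Splitting this
interval into $j$ equal parts gives vectors $V_1,\dots,V_j$ that are i.i.d.\
$N(\theta,I/j)$ given $P$. For a tensor $T$ with $|T|=1$, let
$Z=\langle T,V_1\otimes\dots\otimes V_j\rangle$. Then
\[
\E[Z\mid P]=\langle T,\theta^{\otimes j}\rangle,\qquad
\E[Z^2\mid P]=\langle T,(\theta\theta^\top+I/j)^{\otimes j}T\rangle\le(1+1/j)^j\le e.
\]
By the Cauchy--Schwarz inequality,
$\langle T,\E[u\theta^{\otimes j}]\rangle^2=\E[uZ]^2\le e\,\E[\E[u\mid Y]^2]$. We
maximize over $T$, substitute into \eqref{eq:info}, sum over the coordinates, and
average over the conditioning. This gives
\begin{equation}
M(i,s)-M(i+1,s)\le\sum_{j\ge1}ea_j\big(M(i,s)-M(i,s+j^2)\big)+\frac{M(i,s)}{16k}.
\label{eq:trade}
\end{equation}

Let $N_\lambda$ be a Poisson process of rate $1$. Let $S_\lambda$ be an independent
process that starts at $0$ and jumps by $j^2$ at rate $ea_j$, for each $j$. Put
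$\Lambda=16k$ and $\Phi(\lambda)=\E M(N_\lambda,S_{\Lambda-\lambda})$. The total
jump rate is finite and $M$ is bounded, so $\Phi$ is differentiable. Inequality
\eqref{eq:trade} implies that $\Phi'\ge-\Phi/\Lambda$. Therefore
\[
\E M(0,S_\Lambda)\le e\,\E M(N_\Lambda,0)
\le e\left(\alpha^2+\Prob[N_\Lambda<k]\right)\le2e\alpha^2,
\]
where we used $\Prob[N_\Lambda<k]\le e^{-2k}\le\alpha^2$. Since
$\E S_\Lambda\le eL\Lambda=k'/2$, we have $S_\Lambda\le k'$ with probability at
least $1/2$. Thus $M(0,k')\le4e\alpha^2\le11\alpha^2$. The vector
$X_{k'}/k'\sim N(\theta,I/k')$ is sufficient for the path up to time $k'$. Hence,
for every finitely supported prior, some $f$ with $|f|\le1$ has average risk at
most $11\alpha^2$.

It remains to remove the prior. The functions with $|f|\le1$ form a convex,
weakly compact subset of $L^2(N(0,I_D);\R^m)$. On this set, the risk at each $P$
is convex and norm-continuous, and thus weakly lower semicontinuous. By the
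minimax theorem \cite{Sion58}, for every finite subset of $\cP$ there is an $f$
with risk at most $11\alpha^2$ on the whole subset. By compactness, a single $f$
works for all of $\cP$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f$ and $k'$ be given by Proposition \ref{prop:compare}. Apply Theorem
\ref{thm:gauss} to the coordinates of $f$, with $k'$ in place of $k$ and
$\zeta=\alpha/(4\sqrt m)$. This gives privacy on all inputs and the stated number
of samples. Let $b=|\E f(X)-\psi(P)|$ and $v=\sum_c\Var f_c(X)$, so that
$b^2+v\le11\alpha^2$. With probability at least $1-\beta$,
\[
|z-\psi(P)|\le b+\sqrt v+\sqrt m\,\zeta\le\sqrt{22}\,\alpha+\alpha/4\le5\alpha.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:entropy}
In Theorem \ref{thm:main}, suppose that $\psi(\cP)$ has an $\alpha$-net
$\mathcal N$ contained in the unit ball. Then $m$ can be replaced by
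$O(\log(2|\mathcal N|))$ in the sample bound, with error $O(\alpha)$.
\end{cor}

\begin{proof}
We may assume that $\alpha<1/4$. Round $\psi$ and $\widehat\psi$ to their nearest
points $\psi'$ and $\widehat\psi'$ in $\mathcal N$. Then
$|\widehat\psi'-\psi'|\le2|\widehat\psi-\psi'|$, so
$\E|\widehat\psi'-\psi'|^2\le(4\alpha)^2$. By \cite{JL84}, there is a linear map
$Q$ into $O(\log(2|\mathcal N|))$ dimensions with
$\frac12|a-b|\le|Qa-Qb|\le|a-b|$ for all $a,b\in\mathcal N\cup\{0\}$. Theorem
\ref{thm:main} gives a private $z$ within $20\alpha$ of $Q\psi'$. The point
$a\in\mathcal N$ that minimizes $|Qa-z|$ is within $81\alpha$ of $\psi$.
\end{proof}

\section{Regular models}\label{sec:models}

In this section, we prove Corollary \ref{cor:models}. Each $P$ has a density $p$
with respect to a probability measure $\nu$, and all norms are taken with respect
to $\nu$. To verify (R1), we use the bound
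\begin{equation}
\left(\E_P|\langle\phi-\theta,v\rangle|^q\right)^{1/q}
\le2\|p\|_2^{1/q}\,\|\langle\phi,v\rangle\|_{2q},\label{eq:change}
\end{equation}
which follows from the Cauchy--Schwarz inequality. To verify (R2), we write
$\bar p=\E[p]$ and $h=\E[up]$, where the expectations are over the prior. The
left-hand side of \eqref{eq:info} equals $\int h^2/\bar p\,d\nu$.

\begin{lem}\label{lem:denominator}
Let $M=\sup_P\|p\|_2$ and $M_r=\sup_P\|1/p\|_r$. For all $B>0$ and $r\ge1$,
\[
\int\frac{h^2}{\bar p}\,d\nu\le M_2\|h\|_4^2
\qquad\text{and}\qquad
\int\frac{h^2}{\bar p}\,d\nu\le B\|h\|_2^2+M\left(\frac{M_r}B\right)^{r/2}\E[u^2].
\]
In particular, for $B=M_r(32Mk)^{2/r}$ the last term is $\E[u^2]/(32k)$.
\end{lem}

\begin{proof}
By Jensen's inequality, $\|1/\bar p\|_r\le M_r$. The first bound then follows from
Cauchy--Schwarz. For the second, let $E=\{\bar p<1/B\}$, so that
$\nu(E)\le(M_r/B)^r$. Outside $E$, the integrand is at most $Bh^2$. On $E$, we use
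$h^2/\bar p\le\E[u^2p]$ and $\int_Ep\,d\nu\le M\nu(E)^{1/2}$.
\end{proof}

We start with parametric families. The radius below is independent of both the
dimension and the sample size.

\begin{prop}\label{prop:analytic}
Let $A\ge1$. Suppose that $\varphi:\mathcal X\to\R^D$ has mean zero and identity
covariance under $\nu$, and that $\|\langle\varphi,v\rangle\|_q\le Aq|v|$ for all $v$
and all $q\ge2$. Suppose that, for $|w|\le1/(128A^2)$, the densities $p_w$ satisfy
$\|1/p_w\|_2\le A$ and
\[
p_w=1+\sum_{j\ge1}\cL_j(w^{\otimes j}),\qquad\cL_1w=\langle\varphi,w\rangle,
\]
where the $\cL_j$ are linear maps with $\|\cL_jT\|_4\le A^j|T|$ for all tensors
$T$. Then this family is $(q,O(A^3q),A)$-regular for every $q\ge2$, at every
sample size.
\end{prop}

\begin{proof}
We re-expand the density in terms of its mean $\mu=\int\varphi p_w\,d\nu$. The map
$F\mapsto\int\varphi F\,d\nu$ is a contraction from $L^2(\nu)$ to $\R^D$, so
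\begin{equation}
w=\mu-\sum_{j\ge2}T_j(w^{\otimes j})\label{eq:invert}
\end{equation}
for linear maps $T_j$ with operator norms $\|T_j\|\le A^j$. Let $r=1/(32A^2)$. Then
$2rA\le1/16$, and hence $\sum_{j\ge2}jA^j(2r)^{j-1}\le6rA^2=3/16$.

Consider the Banach space of formal series $F(\mu)=\sum_{j\ge1}F_j(\mu^{\otimes j})$
with the norm $\sum_j\|F_j\|r^j$. This norm is submultiplicative under tensor
products. By the last estimate, the map
$F\mapsto\mu-\sum_{j\ge2}T_j(F^{\otimes j})$ sends the ball of radius $2r$ into
itself and is a $3/16$-contraction there. Let $F$ be its fixed point. For
$|w|\le r/4$, equation \eqref{eq:invert} gives $|\mu|\le r/2$. The same estimate
shows that \eqref{eq:invert} has only one solution of norm at most $2r$, so
$w=F(\mu)$. Substituting into the series for $p_w$, we obtain
\[
p_w=1+\sum_{j\ge1}Q_j(\mu^{\otimes j}),\qquad
\sum_j\|Q_j\|r^j\le\sum_{j\ge1}(2rA)^j\le1,
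\]
where $\|Q_j\|$ is the operator norm into $L^4(\nu)$.

Take $\phi=2\varphi/r$, so that $\theta=2\mu/r$ has norm at most $1$. Since
$\|p_w\|_2\le2$, condition (R1) follows from \eqref{eq:change}. Since $\E[u]=0$,
\[
\|h\|_4^2\le\Big(\sum_j\|Q_j\|r^j\,2^{-j}\big|\E[u\theta^{\otimes j}]\big|\Big)^2
\le\sum_j4^{-j}\big|\E[u\theta^{\otimes j}]\big|^2.
\]
Lemma \ref{lem:denominator} gives (R2) with $a_j=A4^{-j}$, and $\sum_jj^24^{-j}<1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:models}]
\emph{Exponential families.} We verify Proposition \ref{prop:analytic} with
$\varphi(y)=y$ and $A=C\sqrt{C_P}$, for a large absolute constant $C$. The
Poincar\'e inequality implies that $\langle y,v\rangle$ is sub-exponential with
norm $O(\sqrt{C_P}|v|)$ \cite{Led01}. This gives the moment bound. It also shows
that $Z(w)=\int e^{\langle w,y\rangle}d\nu$ is analytic and within $1/2$ of $1$ for
complex $|w|\le1/A$. Thus, for the $w$ that we consider, $\|1/p_w\|_2\le2$, and
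$p_w=e^{\langle w,y\rangle}/Z(w)$ is the sum of its Taylor series
$\sum_{j\ge0}\cL_j(w^{\otimes j})$. Here $\cL_0=1$, and $\cL_j$ depends only on the
symmetric part of its argument.

For a function $F$ with mean zero, the Poincar\'e inequality for $F^2$ and for $F$
gives
\[
\|F\|_4^4=\Var(F^2)+\|F\|_2^4\le5C_P\|F\|_4^2\,\big\||\nabla F|\big\|_4^2.
\]
For $j\ge1$, the polynomial $\cL_jT$ has mean zero, because $\int p_w\,d\nu=1$. If
$T$ is symmetric with slices $T_a$, the identity $\nabla_yp_w=wp_w$ gives
$\partial_a\cL_jT=\cL_{j-1}T_a$. By induction,
\[
\|\cL_jT\|_4^2\le5C_P\sum_a\|\cL_{j-1}T_a\|_4^2\le(5C_P)^j|T|^2.
\]
Item 1 now follows from Proposition \ref{prop:analytic} and Theorem
\ref{thm:main} with $q=2+\log k$.

\emph{Models with a hidden direction.} Let $y=(x,b)$, where $b$ is a label that
may be absent, and let $\nu=N(0,I_d)\otimes\nu_0$. The models in items 2 and 3
have densities $p_w(x,b)=\ell(\langle w,x\rangle,b)$ with $|w|=1$. The function
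$\ell(s,b)$ is, respectively,
\[
\frac{e^{\lambda s^2/(2+2\lambda)}}{\sqrt{1+\lambda}},\qquad
e^{-\lambda^2/2}\cosh(\lambda s),\qquad\frac2{1+e^{-bRs}},
\]
where $\nu_0$ is uniform on $\{\pm1\}$ in the last case. Let $c_j(b)$ be the
coefficients of $\ell(\cdot,b)$ in the orthonormal Hermite basis. In each case,
$\ell$ and its first two derivatives in $s$ are square integrable, so
$\sum_jj^2\|c_j\|_2^2<\infty$. Moreover,
\[
\int p_wp_{w'}\,d\nu=\sum_{j\ge0}\|c_j\|_2^2\langle w,w'\rangle^j,
\qquad\text{so}\qquad
\|h\|_2^2=\sum_{j\ge1}\|c_j\|_2^2\,\big|\E[uw^{\otimes j}]\big|^2.
\]
In item 2, only even $j$ occur, and we take $\phi$ to be the multiple of
$xx^\top-I$ whose mean is $\theta=ww^\top$. In item 3, we take the multiple of $bx$
whose mean is $\theta=w$. Gaussian hypercontractivity \cite{Jan97} states that
$\|F\|_{2q}\le(2q-1)^{j/2}\|F\|_2$ for polynomials $F$ of degree at most $j$.
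Together with \eqref{eq:change}, it gives (R1) with $K=O(q)$.

In item 2, the densities are bounded below. Hence (R2) holds with $L=O(1)$, and
we take $q=2+\log k$. In item 3, $M_r$ is finite for every $r$, so Lemma
\ref{lem:denominator} gives (R2) with $L=O_r(k^{2/r})$. We take $q$ and $r$ to be
large constants depending on $\gamma$.

\emph{Gaussian mixtures.} Let $\nu=N(0,I_d)$. Each density is an average of the
functions $e^{\langle w,y\rangle-|w|^2/2}$ with $|w|\le R$. By convexity,
$M\le e^{R^2/2}$ and $M_r\le e^{(r+1)R^2/2}$, and the Hermite component of $p$ of
degree $j$ has squared norm at most $R^{2j}/j!$. Let $\phi$ be $e^{-R^2/2}$ times
the vector of all orthonormal Hermite polynomials of degrees $1,\dots,j_0$. Then
$|\theta|\le1$ and
\[
\|h\|_2^2\le e^{R^2}\big|\E[u\theta]\big|^2+\E[u^2]\sum_{j>j_0}\frac{R^{2j}}{j!}.
\]
Choose $B=O_r(k^{2/r})$ as in Lemma \ref{lem:denominator}. Because of the
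factorial, some $j_0=o(\log k)$ makes the last sum at most $1/(32kB)$. Then (R2)
holds with $L=O_r(k^{2/r})$. Hypercontractivity and \eqref{eq:change} give (R1)
with $K=2(2q)^{j_0/2}$, which is $k^{o(1)}$ for fixed $q$. Item 4 follows by
taking $q$ and $r$ to be large constants depending on $\gamma$.
\end{proof}

\section{An efficient variant for low degree}\label{sec:efficient}

Algorithm \ref{alg:poly} examines $\binom nt$ subsets. However, the
inclusion--exclusion step of its analysis is linear, and it involves only sets of
size at most $J$. This lets us replace the search by a linear program. The use of
a convex relaxation as a low-sensitivity score follows \cite{HKMN23}.

\begin{thm}\label{thm:efficient}
Let $P$, $\Pi_1,\dots,\Pi_m$, $B$ and $\kappa$ be as in Theorem \ref{thm:poly}.
Suppose in addition that $q\ge\log n$, and that a public value $0<\zeta\le B$
satisfies $\sigma_k(\Pi_c,\theta)\le\zeta$ for all $c$. There is an algorithm that
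is $(\eps,\delta)$-differentially private on all inputs and, with probability at
least $1-\beta$, estimates every $\Pi_c(\theta)$ to within $6\zeta$, provided that
\[
n\ge C\log\frac{2m}\beta\cdot\left(\kappa+(J+\sqrt\kappa)\,
\frac{m_\delta\log(2B/\zeta)}\eps\right).
\]
It uses only the values $U_I$ with $|I|=J$, and it solves
$\mathrm{poly}(n,m,B/\zeta)$ linear programs of size $n^{O(J)}$.
\end{thm}

\begin{proof}
We use groups, medians and the grid $\cZ$ as before, and change only the score.
Let $n$ be the size of a group. Below, $I$ ranges over sets of size $J$, and $R$
over sets of size at most $J$. Define
\[
\Delta=(50n)^{1/q}\,\frac{J+\sqrt{60\kappa}}n,\qquad
t=\left\lfloor\frac1{4\Delta}\right\rfloor,\qquad
\tau_r(s)=2\zeta\sum_{l=0}^s\binom sl(r+l)!\,\Delta^{r+l}.
\]
By Pascal's rule, $\tau_r(s+1)=\tau_r(s)+\tau_{r+1}(s)$. The program
$\mathrm{LP}(z,s)$ has real variables $\omega_R$, with $\omega_\emptyset=1$. The
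variable $\omega_R$ relaxes the indicator that all of $R$ has been deleted.
Writing $x_I=\sum_{R\subseteq I}(-1)^{|R|}\omega_R$, the constraints are
\[
\sum_{|R|=r}|\omega_R|\le\binom sr\ \ \text{for all }r,\qquad
\left|\binom nJ^{-1}\sum_{I\supseteq R}x_I(U_I-z)\right|\le\tau_{|R|}(s)
\ \ \text{for all }R.
\]
The score of $z$ is the least $s\in\{0,\dots,t\}$ for which this program is
feasible, or $t+1$ if there is none.

\emph{Privacy.} Suppose that $\omega$ is feasible at level $s$ and that datapoint
$i$ is replaced. Let $\omega'_R=\omega_{R\setminus\{i\}}$. By Pascal's rule,
$\omega'$ satisfies the first family of constraints at level $s+1$. We also have
$x'_I=x_I$ if $i\notin I$, and $x'_I=0$ otherwise. Thus the new sum for $R$ is zero
if $i\in R$. If $i\notin R$, it is the old sum for $R$ minus the old sum for
$R\cup\{i\}$, where the latter is empty if $|R|=J$. Its absolute value is at most
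$\tau_{|R|}(s)+\tau_{|R|+1}(s)$. Hence $\omega'$ is feasible at level $s+1$ for the
new dataset, and the score has sensitivity $1$.

\emph{Utility.} Let $\chi_r=(J)_r/(n)_r\le\Delta^r$ be the fraction of the sets $I$
that contain a given set of size $r$. By Lemma \ref{lem:recenter},
\[
E_R:=\binom nJ^{-1}\sum_{I\supseteq R}\big(U_I-\Pi(\theta)\big)
=\sum_{1\le|S|\le J}\frac{\chi_{|S\cup R|}}{(J)_{|S|}}H_S.
\]
The coefficient of $H_S$ is at most $(J/n)^{|R\setminus S|}(e/n)^{|S|}$. Let
$|R|=r\ge1$. We group the terms by $S\cap R$ and apply Lemma \ref{lem:decouple} to
each group, which gives
\[
\|E_R\|_q\le\sum_{a=0}^r\binom ra\left(\frac Jn\right)^{r-a}\sqrt{a!}
\left(\frac{\sqrt{60\kappa}}n\right)^a\zeta\le\frac{r!\,\Delta^r\zeta}{(50n)^{r/q}}.
\]
Similarly, $\|E_\emptyset\|_q\le\sqrt\rho\,\zeta\le\zeta/15$. By Markov's inequality
and a union bound, with probability at least $24/25$ we have
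$|E_R|\le|R|!\,\Delta^{|R|}\zeta$ for all $R$. We assume this event.

If $|z-\Pi(\theta)|\le\zeta$, then setting $\omega_R=0$ for $R\ne\emptyset$ is
feasible at level $0$. Conversely, suppose that $\omega$ is feasible at some level
$s\le t$, so that $s\Delta\le1/4$. The constraint for $R=\emptyset$ reads
\[
\Big|\sum_R(-1)^{|R|}\omega_RE_R
+(\Pi(\theta)-z)\sum_R(-1)^{|R|}\omega_R\chi_{|R|}\Big|\le\tau_0(s)\le\tfrac83\zeta.
\]
The first sum is at most $\zeta\sum_{r\ge0}(s\Delta)^r\le\frac43\zeta$ in absolute
value. The second is at least $1-\sum_{r\ge1}(s\Delta)^r\ge\frac23$. Therefore
$|z-\Pi(\theta)|\le6\zeta$.

Thus some grid point has score $0$, and every point with error above $6\zeta$ has
score $t+1$. Since $(50n)^{1/q}=O(1)$, the sample bound gives
$|\cZ|e^{-\eps_0(t+1)/2}\le1/25$. Taking medians over the groups completes the
proof.
\end{proof}

\end{document}
```

Typographical correction: in the display of Proposition `prop:all`, `\s\qrt\rho` should read `\sqrt\rho`, so the bound is $(\sqrt\rho+2x)\,\sigma$.
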